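\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill $\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\K}{{\sf K}}
\renewcommand{\S}{{\sf S}}
\newcommand{\E}{{\sf H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Bas}{\mathrm{Bas}}
\newcommand{\Unp}{\mathrm{Unp}}
\newcommand{\Prom}{\mathrm{Prom}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\nd}{\mathrel{\triangleright}}

\begin{document}

\title{Knowing How with Quantified Choices:\\ \vspace{1mm}\Large A Complete and Decidable Logic of One-Step Know-How}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge, coalition strategies, and know-how strategies in nondeterministic epistemic transition systems with finitely many agents. This article extends their completeness theorem to all one-step modalities that can be built, in any order, from quantifiers over choices, conjunction, distributed knowledge, and common knowledge. Negation and the next-state modality apply only to sentences. The main result is a sound and complete finitary system for this language. Validity of sentences is decidable, and it is in {\sc ExpTime} for every fixed finite set of such modalities. The modalities given by a quantifier prefix and at most one knowledge operator also receive a complete system without variables. With two or more agents, adding unrestricted disjunction makes a recursive axiomatization impossible.
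\end{abstract}

\section{Introduction}

The vault of a bank has two dials. Teller $a$ operates the first dial and has been told its correct position. Manager $b$ operates the second dial and has been told both positions. Does the teller know how to open the vault? She cannot name a pair of positions that opens it. Still, she knows more than that such a pair exists: she knows what to do so that the manager will know how to do the rest.

Naumov and Tao~\cite{nt18ai} gave a complete logical system for three modalities: $\K_C\phi$ (coalition $C$ has distributed knowledge of $\phi$), $\S_C\phi$ (it has a strategy to achieve $\phi$), and $\E_C\phi$ (it knows how to achieve $\phi$). The teller's ability is none of these. Nor is know-how based on common knowledge, which they left for future work. Further forms of know-how have since been axiomatized one at a time~\cite{nt18aamas,ny21}. In this article we prove a single completeness theorem that covers all of these notions, and their interplay, over the same transition systems.

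\subsection{Quantified Choices}

Let $[x,y]p$ mean that $p$ is certain to hold in the next state if agent $a$ chooses $x$ and agent $b$ chooses $y$. If $p$ says that the vault is open, then the teller's situation is described by
$$
\neg\exists x\exists y\,\K_a[x,y]p\qquad\mbox{and}\qquad \exists x\,\K_a\exists y\,\K_b[x,y]p.
$$
In general, let $\mathbf x=(x_a)_{a\in\A}$ consist of one variable for each agent, and let $\mathbf x_C$ be its restriction to a coalition $C$. Write $[\mathbf x_C]\phi$ for $\forall \mathbf x_{\A\setminus C}[\mathbf x]\phi$. Table~\ref{table} lists some notions of ability in this notation. There, $\K_{C^*}$ is common knowledge among the members of $C$.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
strategy $\S_C\phi$ \cite{p02,nt18ai} & $\exists\mathbf x_C\,[\mathbf x_C]\phi$\\
distributed know-how $\E_C\phi$ \cite{nt18ai} & $\exists\mathbf x_C\,\K_C[\mathbf x_C]\phi$\\
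$D$ knows how $C$ can achieve $\phi$ \cite{nt18aamas} & $\exists\mathbf x_C\,\K_D[\mathbf x_C]\phi$\\
know-how given the choices of opponents $D$ \cite{ny21} & $\forall\mathbf x_D\exists\mathbf x_C\,\K_C[\mathbf x_{C\cup D}]\phi$\\
mutual know-how \cite{jv04,ja07} & $\exists\mathbf x_C\bigwedge_{a\in C}\K_a[\mathbf x_C]\phi$\\
common know-how \cite{jv04,ja07} & $\exists\mathbf x_C\,\K_{C^*}[\mathbf x_C]\phi$\\
nested knowledge of a strategy \cite{ja07} & $\exists\mathbf x_C\,\K_a\K_b[\mathbf x_C]\phi$\\
\bottomrule
\end{tabular}
\caption{Some one-step modalities definable in our language.}\label{table}
\end{table}

In all these formulae, the goal $\phi$ is a sentence, and no variable is quantified across a negation. These are the only restrictions on our language. Both quantifiers, conjunction, and knowledge operators can be nested freely, with any number of variables.

\subsection{Universal Principles}

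We prove four results, each for a fixed finite set of agents $\A$.
\begin{enumerate}
\item The system of Section~\ref{axioms section} is sound and complete for consequence from finitely many assumptions (Theorems~\ref{soundness theorem} and~\ref{completeness theorem}). Its derivations never leave the restricted language. Although common knowledge can be applied to formulae with any number of free variables, its induction rule is needed only for sentences.
\item Validity of sentences is decidable in triply exponential time. For each fixed $k\ge|\A|+2$, it is {\sc ExpTime}-complete for sentences of span at most $k$ (Theorem~\ref{decidability theorem}). Span measures the size of the individual modalities, not the depth to which they are nested.
\item The modalities that consist of one quantifier for each agent, in any order, followed by at most one knowledge operator, have a complete propositional system in the style of~\cite{nt18ai} (Theorem~\ref{prefix theorem}).
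\item If $|\A|\ge2$ and disjunction is allowed between arbitrary formulae, then the valid sentences are not recursively enumerable (Theorem~\ref{disjunction theorem}).
\end{enumerate}

The main obstacle is that a choice is not local to a state. If $\exists x\,\K_a\K_b\theta$ holds in one state, then its witness has effects in distant states. There it can be combined with witnesses of other formulae, which may in turn depend on it. The proof must show that every ability produced by such a combination is derivable.

\subsection{Literature Review}

Coalition logic is due to Pauly~\cite{p02}. {\AA}gotnes and Alechina~\cite{aa19} axiomatized its extensions with distributed and common knowledge, which have no know-how modality. Jamroga and van der Hoek~\cite{jv04} and Jamroga and {\AA}gotnes~\cite{ja07} defined knowledge of a strategy for several kinds of group knowledge, without complete axiomatizations. The closest completeness theorems are those for the trimodal logic~\cite{nt18ai}, for second-order know-how~\cite{nt18aamas}, and for strategies with intelligence~\cite{ny21}. Each fixes the pattern of quantifiers and uses only distributed knowledge. Perfect recall~\cite{nt18aaai} and multi-step strategies~\cite{fhlw17} are outside the scope of this article.

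Wang~\cite{w17} proposed studying know-how and related notions as bundles of a quantifier and a knowledge operator. Catta, Galimullin, and Murano~\cite{cgm25} axiomatized a coalition logic with unrestricted quantification over actions. Our next-state modality is a nondeterministic version of theirs. Their logic has no knowledge operators and is undecidable. Full first-order common knowledge logic is not recursively enumerable~\cite{w00}. Its known axiomatizable \emph{monodic} fragment~\cite{swz02} allows at most one free variable under a knowledge operator, so it does not contain the definition of common know-how for two agents. Restrictions on negation have been used to obtain decidability in first-order logic~\cite{ts13} and in quantified provability logic~\cite{aj21}.

We borrow several tools. The operator that unifies distributed and common knowledge is due to Baltag and Smets~\cite{bs20}. The states of our canonical system form a tree, as in~\cite{nt18ai}. Its choices are essentially Skolem terms. Chen, Madelaine, and Martin~\cite{cmm15} used a Skolem term model, with a bound on the terms needed, to decide entailment between non-modal sentences built with $\wedge$, $\forall$, and $\exists$; see also Bova and Mogavero~\cite{bm17}. Elimination of types goes back to Pratt~\cite{p79}. What we add is a way to transport quantified formulae along the tree, so that a bounded number of formulae at one state accounts for all relevant witnesses created elsewhere.

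\subsection{Outline}

Sections~\ref{syntax section} and~\ref{axioms section} define the language and the logical system. Section~\ref{examples section} derives the principles needed later. Sections~\ref{soundness section} and~\ref{completeness section} prove soundness and completeness. Sections~\ref{decidability section}, \ref{prefix section}, and~\ref{disjunction section} prove the other three results, and Section~\ref{conclusion section} lists open questions.

\section{Syntax and Semantics}\label{syntax section}

Fix a finite nonempty set $\A$ of agents and a countably infinite set of propositional variables. The models are those of~\cite{nt18ai}.

\begin{definition}\label{system}
An epistemic transition system $(W,\{\sim_a\}_{a\in\A},V,M,\pi)$ consists of a set $W$ of states, equivalence relations $\sim_a$ on $W$, a nonempty set $V$ of choices, a mechanism $M\subseteq W\times V^\A\times W$, and a valuation $\pi$ assigning subsets of $W$ to propositional variables. It must be nonterminating: for all $w\in W$ and $\mathbf s\in V^\A$, some $w'$ satisfies $(w,\mathbf s,w')\in M$.
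\end{definition}

\begin{definition}\label{alliance}
A coalition is a set $C\subseteq\A$, and $w\sim_Cu$ means that $w\sim_au$ for all $a\in C$. An alliance is a nonempty set $G$ of coalitions, and $\sim_G$ is the transitive closure of $\bigcup_{C\in G}\sim_C$. We write $F\preceq G$ if each coalition in $F$ includes some coalition in $G$.
\end{definition}

If $F\preceq G$, then ${\sim_F}\subseteq{\sim_G}$. We identify a coalition $C$ with the alliance $\{C\}$, which gives distributed knowledge. In particular, $\sim_\varnothing$ relates all states. The alliance $C^*=\{\{a\}\mid a\in C\}$ gives common knowledge of a nonempty coalition $C$.

Choices are denoted by \emph{variables} $x,y,\dots$, which can be bound, and by \emph{parameters} $c,d,\dots$, which cannot. There is a countably infinite supply of each. A \emph{term} is a variable or a parameter.

\begin{definition}\label{language}
Expressions are given by the grammar
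$$
\theta::= p\;|\;\top\;|\;\neg\phi\;|\;[\mathbf t]\phi\;|\;\theta\wedge\theta\;|\;\K_G\theta\;|\;\forall x\,\theta\;|\;\exists x\,\theta,
$$
where $\mathbf t$ is an $\A$-indexed tuple of terms, $G$ is an alliance, and $\phi$ is a sentence, that is, an expression with no free variables and no parameters. A formula is an expression with no free variables.
\end{definition}

Letters $\phi,\psi$ always denote sentences. Let $\bot$ be $\neg\top$, and define $\to$ and $\vee$ between sentences as usual. By $\theta[c/x]$ we mean the result of substituting $c$ for the free occurrences of $x$. We call it an \emph{instance} of $\forall x\theta$ and of $\exists x\theta$.

Expressions of the first four forms are \emph{basic}. Every expression is built in a unique way from basic ones, its \emph{leaves}, by the last four operations. Its \emph{outer size} $|\theta|$ is the number of these operations plus the number of leaves. Its \emph{span} is the largest outer size of a subexpression, including those inside leaves. Since $\neg\neg\phi$ is basic, inserting double negations turns all sentences built from a fixed finite set of definable modalities into equivalent sentences of bounded span. For the language of~\cite{nt18ai}, span $|\A|+2$ suffices.

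\begin{definition}\label{sat}
For a state $w$ and a map $\rho$ from terms to $V$,
\begin{enumerate}
\item $w,\rho\Vdash p$ if $w\in\pi(p)$, and $\top,\neg,\wedge$ have their classical meaning,
\item $w,\rho\Vdash[\mathbf t]\phi$ if $u,\rho\Vdash\phi$ whenever $(w,\rho(\mathbf t),u)\in M$,
\item $w,\rho\Vdash\K_G\theta$ if $u,\rho\Vdash\theta$ whenever $w\sim_Gu$,
\item $w,\rho\Vdash\forall x\theta$ if $w,\rho[x\mapsto v]\Vdash\theta$ for all $v\in V$,
\item $w,\rho\Vdash\exists x\theta$ if $w,\rho[x\mapsto v]\Vdash\theta$ for some $v\in V$.
\end{enumerate}
For a finite set $\Gamma$ of formulae, $\Gamma\vDash\theta$ means that, in every epistemic transition system, each pair $w,\rho$ satisfying all of $\Gamma$ satisfies $\theta$.
\end{definition}

\section{Axioms}\label{axioms section}

Implication between formulae with parameters is not in the language, so the system derives sequents $\Gamma\vdash\theta$, where $\theta$ is a formula and $\Gamma$ is a finite set of formulae. Below, $\mathbf c$ is a tuple of parameters.

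\begin{enumerate}
\item Propositional: $\theta\vdash\theta$; \ $\vdash\top$; \ $\theta,\eta\vdash\theta\wedge\eta$; \ $\theta\wedge\eta\vdash\theta$; \ $\theta\wedge\eta\vdash\eta$; \ $\phi,\neg\phi\vdash\theta$,
\item Instantiation: $\forall x\theta\vdash\theta[c/x]$; \ $\theta[c/x]\vdash\exists x\theta$,
\item Truth: $\K_G\theta\vdash\theta$,
\item Positive Introspection: $\K_G\theta\vdash\K_G\K_G\theta$,
\item Negative Introspection: $\neg\K_G\phi\vdash\K_G\neg\K_G\phi$,
\item Monotonicity: $\K_G\theta\vdash\K_F\theta$, if $F\preceq G$,
\item Barcan: $\forall x\K_G\theta\vdash\K_G\forall x\theta$,
\item Distributivity: $[\mathbf c](\phi\to\psi),[\mathbf c]\phi\vdash[\mathbf c]\psi$,
\item Empty Coalition: $\K_\varnothing\phi\vdash[\mathbf c]\phi$,
\item Nontermination: $[\mathbf c]\bot\vdash\bot$.
\end{enumerate}
The inference rules are Weakening, Cut, and Cases,
$$
\frac{\Gamma\vdash\theta}{\Gamma,\eta\vdash\theta}\qquad
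\frac{\Gamma\vdash\eta\quad\ \Gamma,\eta\vdash\theta}{\Gamma\vdash\theta}\qquad
\frac{\Gamma,\phi\vdash\theta\quad\ \Gamma,\neg\phi\vdash\theta}{\Gamma\vdash\theta},
$$
Generalization and Witness, in which $c$ must not occur in the conclusion,
$$
\frac{\Gamma\vdash\theta[c/x]}{\Gamma\vdash\forall x\theta}\qquad
\frac{\Gamma,\eta[c/x]\vdash\theta}{\Gamma,\exists x\eta\vdash\theta},
$$
and Necessitation and Induction, where $\K_G\Gamma=\{\K_G\eta\mid\eta\in\Gamma\}$:
$$
\frac{\Gamma\vdash\theta}{\K_G\Gamma\vdash\K_G\theta}\qquad
\frac{\phi\vdash\K_C\phi\ \mbox{ for each }C\in G}{\phi\vdash\K_G\phi}.
$$
The Propositional axioms and the first three rules give classical propositional reasoning about sentences, which we use without comment. Derivability is invariant under permutations of parameters.

\section{Derivation Examples}\label{examples section}

\begin{lemma}\label{quantifier lemma}
If $\theta[c/x]\vdash\eta[c/x]$ and $c$ occurs in neither $\theta$ nor $\eta$, then $\forall x\theta\vdash\forall x\eta$ and $\exists x\theta\vdash\exists x\eta$. Also, $\exists x\K_G\theta\vdash\K_G\exists x\theta$.
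\end{lemma}
\begin{proof}
The first statement follows from Instantiation by Generalization and Witness. For the second, apply Necessitation and then Witness to $\theta[c/x]\vdash\exists x\theta$ with a fresh $c$.
\end{proof}

We next define three ways to extract information from a formula.

\begin{definition}\label{reduct}
A reduct of $\theta$ is obtained by erasing some of the knowledge operators outside its leaves and replacing some of its leaves with $\top$. We count $\theta$ as its own reduct.
\end{definition}

\begin{definition}\label{bas}
For a formula $\theta$, take any leaf other than $\top$ none of whose free variables is bound in $\theta$ by an existential quantifier, and substitute parameters for its free variables. Let $\Bas(\theta)$ be the set of all formulae obtained in this way, and let $\Bas(\Gamma)=\bigcup_{\theta\in\Gamma}\Bas(\theta)$.
\end{definition}

\begin{definition}\label{transport}
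The transport $\theta^G$ of $\theta$ along an alliance $G$ is defined recursively. It is $\top$ if $\theta$ is basic, it commutes with $\wedge$, $\forall x$, and $\exists x$, and
$$
(\K_F\eta)^G=\begin{cases}\K_F\eta,&\mbox{if }G\preceq F,\\ \eta^G,&\mbox{otherwise.}\end{cases}
$$
Let $\Gamma^G=\{\theta^G\mid\theta\in\Gamma\}$. We say that $\theta$ is $G$-stable if $\theta^G=\theta$.
\end{definition}

Informally, $\theta^G$ is what remains of $\theta$ after a step to a $\sim_G$-related state. For example, the transport of $\exists x\K_a\exists y\K_b[x,y]p$ along $\{b\}$ is $\exists x\exists y\K_b[x,y]p$. Transport commutes with substitution, and $\theta^G$ is a reduct of $\theta$.

\begin{lemma}\label{extraction lemma}
For every formula $\theta$,
\begin{enumerate}
\item $\theta\vdash\eta$ for each reduct $\eta$ of $\theta$,
\item $\theta\vdash\beta$ for each $\beta\in\Bas(\theta)$,
\item $\theta\vdash\K_G\theta^G$.
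\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on $|\theta|$. Part 1 uses Truth for an erased operator, Necessitation for a retained one, and Lemma~\ref{quantifier lemma} for a quantifier.

In part 2, only the quantifier cases need comment. If $\beta\in\Bas(\forall x\eta)$, then $\beta\in\Bas(\eta[c/x])$ for some $c$, and Instantiation applies. If $\beta\in\Bas(\exists x\eta)$, then $\beta\in\Bas(\eta[c/x])$ for every $c$, and Witness applies with a fresh $c$.

In part 3, the basic and conjunction cases follow by Necessitation. Let $\theta=\K_F\eta$. If $G\preceq F$, use Positive Introspection and Monotonicity. Otherwise, use Truth and the induction hypothesis. If $\theta=Qx\,\eta$ for a quantifier $Q$, then $\theta\vdash Qx\,\K_G\eta^G$ by the induction hypothesis and Lemma~\ref{quantifier lemma}. Finish by Barcan if $Q$ is $\forall$ and by Lemma~\ref{quantifier lemma} if $Q$ is $\exists$.
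\end{proof}

Since $\E_C\phi$ is $C$-stable, part 3 contains the strategic positive introspection principle $\E_C\phi\vdash\K_C\E_C\phi$ of~\cite{nt18ai}.

\section{Soundness}\label{soundness section}

\begin{theorem}\label{soundness theorem}
If $\Gamma\vdash\theta$, then $\Gamma\vDash\theta$.
\end{theorem}
\begin{proof}
The propositional and quantifier principles are sound as in first-order logic. Truth, both Introspection axioms, and Necessitation are sound because $\K_G$ is the box of an equivalence relation. Monotonicity follows from ${\sim_F}\subseteq{\sim_G}$. Barcan holds because $V$ does not depend on the state. The premises of Induction say that $\phi$ is preserved along each $\sim_C$ with $C\in G$, hence along $\sim_G$. Distributivity holds because $[\mathbf c]$ is a box, Empty Coalition because $\sim_\varnothing$ relates all states, and Nontermination by Definition~\ref{system}.
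\end{proof}

\section{Completeness}\label{completeness section}

\begin{theorem}\label{completeness theorem}
For every finite set of formulae $\Gamma_0$ and every formula $\theta_0$, if $\Gamma_0\vDash\theta_0$, then $\Gamma_0\vdash\theta_0$.
\end{theorem}

We build a tree of finite types and generate choices freely as witnesses of existential formulae. The key step, Lemma~\ref{main lemma}, shows that a formula true in this structure has a derivation of a special form. We then discard the types that such derivations refute.

\subsection{Types}\label{types section}

Fix $\Gamma_0$ and $\theta_0$, and let $c_1,\dots,c_n$ be their parameters. Write $\gamma(c_1,\dots,c_n)$ for the conjunction of $\Gamma_0$, which is $\top$ if $\Gamma_0$ is empty. With new variables $y_i$, the three \emph{seeds} are the sentences
$$
\varepsilon=\exists y_1\dots\exists y_n\gamma(y_1,\dots,y_n),\qquad
\exists y_1\dots\exists y_n\theta_0(y_1,\dots,y_n),\qquad
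\nu=\exists\mathbf x[\mathbf x]\bot.
$$
Let $k$ be their largest span, so $k>|\A|$. Let $\Sigma$ be the finite set of all reducts of those subexpressions of the seeds that are sentences.

A formula is \emph{small} if its outer size is at most $k$, its variables occur in the seeds, and each of its leaves either belongs to $\Sigma$ or is $[\mathbf t]\phi$ with $\phi\in\Sigma$. Members of $\Sigma$ are small. Reducts, conjuncts, and instances of small formulae are small.

\begin{definition}\label{type}
A type is a set $X\subseteq\Sigma$ such that
\begin{enumerate}
\item $\top\in X$ and $\nu\notin X$,
\item if $\neg\phi\in\Sigma$, then $\neg\phi\in X$ iff $\phi\notin X$,
\item $X$ contains all reducts of its members and all sentences in $\Bas(X)$.
\end{enumerate}
\end{definition}

Let $\T$ be a set of types. For $X,Y\in\T$ and a coalition $C$, write $X\equiv_CY$ if $X$ and $Y$ contain the same $C$-stable sentences. For an alliance $G$, let $\equiv_G$ be the transitive closure of $\bigcup_{C\in G}\equiv_C$ on $\T$.

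For $X\subseteq\Sigma$, let $\widehat X$ be the conjunction of the members of $X$ and the negations of the members of $\Sigma\setminus X$. Call $\T$ \emph{exhaustive} if $\widehat X\vdash\bot$ for each $X\subseteq\Sigma$ outside $\T$. The set of all types is exhaustive, by Lemma~\ref{extraction lemma} and because $\nu\vdash\bot$ by Nontermination and Witness. For exhaustive $\T$, the Cases rule gives:
\begin{equation}\label{cases}
\mbox{if $\widehat X,\Gamma\vdash\theta$ for all $X\in\T$, then $\Gamma\vdash\theta$.}
\end{equation}

\begin{lemma}\label{neighbor lemma}
Let $\T$ be exhaustive and $X\in\T$. If $\widehat Y,\Gamma\vdash\theta$ for each $Y\equiv_GX$, then $\widehat X,\K_G\Gamma\vdash\K_G\theta$.
\end{lemma}
\begin{proof}
If $\phi$ is $C$-stable, then $\phi$ and $\K_C\phi$ are interderivable by Lemma~\ref{extraction lemma} and Truth. Hence also $\neg\phi\vdash\K_C\neg\phi$, by Negative Introspection and Necessitation.

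Let $\delta=\bigvee\{\widehat Y\mid Y\equiv_GX\}$. Take $Y\equiv_GX$ and $C\in G$. Let $\chi$ be the conjunction of the $C$-stable members of $Y$ and the negations of the $C$-stable members of $\Sigma\setminus Y$. By the first paragraph, $\widehat Y\vdash\K_C\chi$. For each $Z\in\T$, either $Z\equiv_CY$ or $\widehat Z$ contradicts $\chi$. So $\chi\vdash\delta$ by~(\ref{cases}), and $\widehat Y\vdash\K_C\delta$.

Thus $\delta\vdash\K_C\delta$ for each $C\in G$, and Induction gives $\widehat X\vdash\K_G\delta$. The assumption and Cases give $\delta,\Gamma\vdash\theta$. Apply Necessitation and Cut.
\end{proof}

\subsection{Normal Derivations}

Let $\Unp(\Gamma)$, the \emph{unpacking} of $\Gamma$, be the closure of $\Gamma$ under taking reducts, conjuncts of conjunctions, and instances of universal formulae. Each of its members is derivable from $\Gamma$.

\begin{definition}\label{normal}
A judgment has the form $X;\Gamma\nd\theta$, where $X\in\T$, the set $\Gamma$ is finite, and all formulae are small. A normal derivation over $\T$ uses the following rules.
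\begin{enumerate}
\item[N1.] $X;\Gamma\nd\phi$, if $\phi\in X$.
\item[N2.] $X;\Gamma\nd[\mathbf c]\phi$, if $\phi$ belongs to every $Y\equiv_\varnothing X$ that includes the set $\{\psi\mid[\mathbf c]\psi\in\Bas(X\cup\Gamma)\}$.
\item[N3.] From $X;\Gamma\nd\theta$ and $X;\Gamma\nd\eta$ infer $X;\Gamma\nd\theta\wedge\eta$.
\item[N4.] From $X;\Gamma\nd\theta[c/x]$ infer $X;\Gamma\nd\exists x\theta$.
\item[N5.] From $X;\Gamma\nd\theta[c/x]$ infer $X;\Gamma\nd\forall x\theta$, if $c$ is not in $\Gamma$ or $\theta$.
\item[N6.] From $Y;\Gamma^G\nd\theta$ for all $Y\equiv_GX$ infer $X;\Gamma\nd\K_G\theta$.
\item[N7.] From $X;\Gamma\cup\{\eta[c/x]\}\nd\theta$ infer $X;\Gamma\nd\theta$, if $\exists x\eta\in\Unp(X\cup\Gamma)$ and $c$ is not in $\Gamma$, $\eta$, or $\theta$.
\item[N8.] From $X;\Delta\nd\theta$ infer $X;\Gamma\nd\theta$, if $\Delta\subseteq\Unp(X\cup\Gamma)$.
\end{enumerate}
The width of a derivation is the largest cardinality of the set $\Gamma$ in its judgments.
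\end{definition}

\begin{lemma}\label{normal lemma}
If $\T$ is exhaustive and $X;\Gamma\nd\theta$ has a normal derivation over $\T$, then $\widehat X,\Gamma\vdash\theta$.
\end{lemma}
\begin{proof}
Use induction on the derivation. For N2, let $\psi_1,\dots,\psi_j$ list the set mentioned in the rule, which is a subset of $\Sigma$. Let $\alpha$ be $\psi_1\to(\dots\to(\psi_j\to\phi))$. Then $\widehat Y\vdash\alpha$ for each $Y\equiv_\varnothing X$. So $\widehat X\vdash[\mathbf c]\alpha$ by Lemma~\ref{neighbor lemma} and Empty Coalition. By Lemma~\ref{extraction lemma}, $\widehat X,\Gamma\vdash[\mathbf c]\psi_i$ for each $i$, and Distributivity gives $\widehat X,\Gamma\vdash[\mathbf c]\phi$.

Rule N6 follows from Lemma~\ref{neighbor lemma} and part 3 of Lemma~\ref{extraction lemma}. Rules N4, N5, and N7 follow from Instantiation, Generalization, and Witness. The other rules are immediate.
\end{proof}

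\subsection{The Tree of States}

Throughout this subsection and the next two, $\T$ is an arbitrary set of types and $X_0\in\T$. We define a structure $ETS(\T,X_0)=(W,\{\sim_a\}_{a\in\A},V,M,\pi)$. Nontermination will be established later for a suitable $\T$. Definition~\ref{sat} makes sense without it.

\begin{definition}\label{tree}
Set $W$ consists of the nodes of the following tree, in which each node $w$ carries a type $hd(w)$. The root carries $X_0$. For each node $w$, coalition $C$, and type $Y\equiv_Chd(w)$, node $w$ has a countably infinite set of children that carry $Y$ and are joined to $w$ by edges labeled $C$. Let $u\sim_aw$ if $a$ belongs to every label on the simple path between $u$ and $w$. Let $\pi(p)=\{w\mid p\in hd(w)\}$.
\end{definition}

Every walk between two nodes traverses all edges of the simple path between them. Hence $u\sim_Gw$ iff every label $C$ on this path satisfies $C\preceq G$. If the labels from $u$ to $w$ are $C_1,\dots,C_j$, put
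$$
\theta^{u,w}=(\dots(\theta^{C_1})^{C_2}\dots)^{C_j}.
$$
In particular, $\theta^{w,w}=\theta$.

\begin{lemma}\label{transport lemma}
\begin{enumerate}
\item If $\eta$ is a reduct of $\theta$, then $\eta^G$ is a reduct of $\theta^G$, and $\eta^{u,w}$ is a reduct of $\theta^{u,w}$.
\item If $\phi\in hd(u)$, then $\phi^{u,w}\in hd(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1 it suffices to treat $\theta^G$, by induction on $|\theta|$. The only nontrivial case is $\theta=\K_F\theta_1$, where $\eta$ is $\eta_1$ or $\K_F\eta_1$ for a reduct $\eta_1$ of $\theta_1$. If $G\preceq F$, then $\eta^G$ is a reduct of $\eta$ and so of $\theta=\theta^G$. Otherwise $\theta^G=\theta_1^G$ and $\eta^G=\eta_1^G$.

For part 2 it suffices to consider one edge, labeled $C$. The sentence $\phi^C$ belongs to $hd(u)$, being a reduct of $\phi$. It is $C$-stable, so it belongs to $hd(w)$.
\end{proof}

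The next lemma explains why Induction is needed only for sentences. A long enough path through the coalitions of $G$ erases everything that is not $G$-stable.

\begin{lemma}\label{remote lemma}
Let $U\subseteq W$ be finite and $Y\equiv_Ghd(w)$. There is a state $w'\sim_Gw$ with $hd(w')=Y$ such that
\begin{enumerate}
\item every coalition in $G$ labels an edge between $w$ and $w'$,
\item for each $u\in U$, the path from $u$ to $w'$ passes through $w$,
\item for each $u\in U$ and small $\theta$, formula $\theta^{u,w'}$ is a reduct of $(\theta^{u,w})^G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=\{C_1,\dots,C_r\}$. Descend from $w$ through nodes of type $hd(w)$ for $k$ rounds, each with labels $C_1,\dots,C_r$. Choose the first child so that its subtree is disjoint from $U$. Then descend along a sequence of types and labels that witnesses $hd(w)\equiv_GY$. The final node $w'$ satisfies everything up to part 2.

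For part 3, let $\eta=\theta^{u,w}$, so $\theta^{u,w'}=\eta^{w,w'}$. The number of knowledge operators outside leaves plus the number of leaves other than $\top$ is at most $k$ for $\eta$, and every transport that changes a formula lowers it. So either some round changes nothing, or this number is zero after $k$ rounds. A formula is $G$-stable iff it is $C_i$-stable for all $i$. In both cases, therefore, the result $\eta_1$ of the $k$ rounds is $G$-stable. Since $\eta_1$ is a reduct of $\eta$, Lemma~\ref{transport lemma} shows that $\eta_1=\eta_1^G$ is a reduct of $\eta^G$. Finally, $\eta^{w,w'}$ is a reduct of $\eta_1$.
\end{proof}

\subsection{Canonical Choices and Mechanism}

The choices of $ETS(\T,X_0)$ also serve as parameters, each denoting itself. This is harmless because the set $V$ defined next is countably infinite. We therefore omit $\rho$ and evaluate quantifiers by substitution.

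\begin{definition}\label{chain}
Choices and chains are defined by simultaneous induction. Set $V$ consists of a countably infinite set of blank choices and of all witnesses, where a witness is a chain whose last formula begins with $\exists$. A chain is a finite sequence of pairs of a state and a formula. Its first pair is some $(u,\phi)$ with $\phi\in hd(u)$, and each further pair is obtained from the previous one by one of the steps
\begin{enumerate}
\item[$(\wedge)$] from $(u,\eta_1\wedge\eta_2)$ to $(u,\eta_1)$ or $(u,\eta_2)$,
\item[$(\K)$] from $(u,\K_G\eta)$ to $(u',\eta)$, where $u\sim_Gu'$,
\item[$(\forall)$] from $(u,\forall x\eta)$ to $(u,\eta[c/x])$, where $c\in V$,
\item[$(\exists)$] from $(u,\exists x\eta)$ to $(u,\eta[c/x])$, where $c$ is the initial segment of the chain that ends with this pair $(u,\exists x\eta)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{mechanism}
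Let $(w,\mathbf s,w')\in M$ if $\phi\in hd(w')$ for every chain that ends with a pair $(w,[\mathbf s]\phi)$.
\end{definition}

Consider a witness $c$ with last pair $(u,\exists x\eta)$. Its \emph{home} is $u_c=u$ and its \emph{promise} is $\eta_c=\eta[c/x]$. Its \emph{ancestors} are the witnesses that are proper initial segments of $c$. Its \emph{arguments} are its ancestors together with the parameters of its formulae. Each step of a chain lowers the outer size and contributes at most one argument. So $c$ has fewer than $k$ arguments. The parameters of $\eta_c$ are among $c$ and its arguments.

The \emph{rank} of a choice is the stage of the induction at which it appears. Arguments of $c$ have lower rank than $c$. Blank choices have no arguments. Let $\cl(\theta)$ be the closure of the set of parameters of $\theta$ under taking arguments. It is finite. For a set $N$ of witnesses, the promises as seen from a state $w$ form the set
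$$
\Prom(w,N)=\{(\eta_c)^{u_c,w}\mid c\in N\}.
$$

\begin{lemma}\label{projection lemma}
Let $w$ be a state and $N$ a set of witnesses.
\begin{enumerate}
\item If a witness ends with $(u,\exists x\eta)$ and $N$ contains its ancestors, then $(\exists x\eta)^{u,w}\in\Unp(hd(w)\cup\Prom(w,N))$.
\item If a chain ends with $(w,\beta)$, where $\beta\ne\top$ is basic, and $N$ contains all witnesses that are parameters of $\beta$, then $\beta\in\Bas(hd(w)\cup\Prom(w,N))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\theta^{u,w}$ the \emph{image} of a pair $(u,\theta)$. The image of the first pair of a chain lies in $hd(w)$, by Lemma~\ref{transport lemma}. The image of the pair produced by an $(\exists)$-step with witness $c$ is $(\eta_c)^{u_c,w}$. By Definition~\ref{transport}, a $(\wedge)$-step takes the image to one of its conjuncts, and a quantifier step takes it to its instance with the same parameter.

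A $(\K)$-step from $(u,\K_G\eta)$ to $(u',\eta)$ takes the image to a reduct. Indeed, let $z$ be the node common to the three paths joining $u$, $u'$, and $w$. Since $z$ lies between $u$ and $u'$, every label $C$ between $u$ and $z$ satisfies $C\preceq G$. So $(\K_G\eta)^{u,z}=\K_G\eta$, and $\eta^{u',z}$ is a reduct of this formula. Now transport both from $z$ to $w$ and apply Lemma~\ref{transport lemma}.

For part 1, follow the images from the pair produced by the last $(\exists)$-step, or from the first pair if there is no such step. The starting image is in $hd(w)\cup\Prom(w,N)$, and all later steps are unpacking steps.

For part 2, start instead after the last $(\exists)$-step whose witness is a parameter of $\beta$, or at the first pair if there is none. Again the starting image is in $hd(w)\cup\Prom(w,N)$. The final image is $\beta$. Passing to a conjunct, a reduct, or a universal instance cannot enlarge $\Bas$. Also, if $\beta\in\Bas(\eta[c/x])$ and $c$ is not a parameter of $\beta$, then $\beta$ comes from a leaf unaffected by the substitution, so $\beta\in\Bas(\exists x\eta)$. By backward induction, $\beta$ belongs to $\Bas$ of the starting image.
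\end{proof}

A sentence $\phi\in\Sigma$ is \emph{settled} if, for every state $w$, we have $w\Vdash\phi$ iff $\phi\in hd(w)$. A small formula is \emph{regular} if each of its leaves is a settled sentence or is $[\mathbf t]\phi$ with $\phi$ settled.

\begin{lemma}\label{chain lemma}
If a chain ends with $(w,\theta)$ and $\theta$ is regular, then $w\Vdash\theta$.
\end{lemma}
\begin{proof}
Use induction on $|\theta|$. If $\theta$ is a basic sentence other than $\top$, then $\theta\in\Bas(hd(w))$ by Lemma~\ref{projection lemma} with $N=\varnothing$. So $\theta\in hd(w)$, and $\theta$ is true because it is settled. If $\theta=[\mathbf s]\phi$, use Definition~\ref{mechanism} and the fact that $\phi$ is settled. In the remaining cases, apply the induction hypothesis to all one-step extensions of the chain.
\end{proof}

\subsection{From Truth to Derivations}

A set $N$ of witnesses is \emph{closed} if it contains the ancestors of its members. A witness $c\in N$ is \emph{reachable from $\theta$ in $N$} if there is a sequence of members of $N$ that starts with a parameter of $\theta$, ends with $c$, and passes at each step from a witness to one of its arguments. Set $N$ is \emph{rooted in $\theta$} if all its members are so reachable. In this case $N\subseteq\cl(\theta)$. Both closedness and rootedness are preserved by unions.

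\begin{lemma}\label{pruning lemma}
Let $N$ be closed and $|N|\le l$. Suppose $hd(w);\Prom(w,N)\nd\theta$ has a normal derivation of width at most $l$. Then the same holds for some closed $N'\subseteq N$ that is rooted in $\theta$.
\end{lemma}
\begin{proof}
Use induction on $|N|$. If $N$ is not rooted, take an unreachable $c\in N$ of the largest rank. It is not a parameter of $\theta$ or an argument of a reachable member, since it is unreachable. It is not an argument of an unreachable member, by maximality. Hence $N_1=N\setminus\{c\}$ is closed, and $c$ is not a parameter of $\Prom(w,N_1)$.

Let $(u_c,\exists x\eta)$ be the last pair of $c$. By Lemma~\ref{projection lemma}, formula $(\exists x\eta)^{u_c,w}$ lies in $\Unp(hd(w)\cup\Prom(w,N_1))$. Its parameters have lower rank than $c$, and its instance with $c$ is $(\eta_c)^{u_c,w}$. So N7 yields $hd(w);\Prom(w,N_1)\nd\theta$ within width $l$. Apply the induction hypothesis.
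\end{proof}

Define an increasing sequence of bounds by
$$
\ell_1=k^2,\qquad \ell_{i+1}=\min\{k^{\ell_i+2},\ 2^{|\Sigma|}\ell_i\}.
$$

\begin{lemma}\label{union lemma}
Let $\theta$ be small. A union of at most $2^{|\Sigma|}$ sets, each rooted in $\theta$ and of size at most $\ell_i$, has size at most $\ell_{i+1}$.
\end{lemma}
\begin{proof}
The bound $2^{|\Sigma|}\ell_i$ is clear. Formula $\theta$ has at most $k|\A|\le k^2$ parameters. Each member of the union is reached from one of them in fewer than $\ell_i$ steps, with fewer than $k$ options at each step. This gives the bound $k^2\cdot k^{\ell_i}$.
\end{proof}

\begin{lemma}\label{main lemma}
Let $\theta$ be regular and $w\Vdash\theta$. There is a closed set $N$, rooted in $\theta$, such that $|N|\le\ell_{|\theta|}$ and $hd(w);\Prom(w,N)\nd\theta$ has a normal derivation over $\T$ of width at most $\ell_{|\theta|}$.
\end{lemma}
\begin{proof}
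Use induction on $|\theta|$, for all states at once. Let $X=hd(w)$.

\medskip\noindent{\em Case 1:} $\theta$ is a basic sentence. It is settled, so $\theta\in X$. Take $N=\varnothing$ and apply N1.

\medskip\noindent{\em Case 2:} $\theta=[\mathbf s]\phi$. Let $N$ consist of the witnesses in $\mathbf s$ and their ancestors. It is closed, rooted in $\theta$, and of size at most $k|\A|\le\ell_1$. We verify N2. Suppose that $Y\equiv_\varnothing X$ contains each $\psi$ with $[\mathbf s]\psi\in\Bas(X\cup\Prom(w,N))$. Let $w'$ be a child of $w$ that carries $Y$. By part 2 of Lemma~\ref{projection lemma}, $(w,\mathbf s,w')\in M$. Hence $w'\Vdash\phi$, and $\phi\in Y$ because $\phi$ is settled.

\medskip\noindent{\em Case 3:} $\theta=\eta_1\wedge\eta_2$. Take the union of the sets given by the induction hypothesis. Apply N8 to both derivations and then N3. Lemma~\ref{union lemma} gives the bounds.

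\medskip\noindent{\em Case 4:} $\theta=\exists x\eta$. Choose $c$ with $w\Vdash\eta[c/x]$. Apply the induction hypothesis, N4, and Lemma~\ref{pruning lemma}.

\medskip\noindent{\em Case 5:} $\theta=\forall x\eta$. Choose a blank $c\notin\cl(\theta)$, and take the set $N$ given by the induction hypothesis for $\eta[c/x]$. Since $c$ is not a witness, $N$ is rooted in $\theta$. All parameters of $\Prom(w,N)$ therefore lie in $\cl(\theta)$ and differ from $c$. Apply N5.

\medskip\noindent{\em Case 6:} $\theta=\K_G\eta$. Let $U$ be the set of homes of the witnesses in $\cl(\theta)$. For each $Y\equiv_GX$, let $w_Y$ be the state given by Lemma~\ref{remote lemma}. Then $w_Y\Vdash\eta$. The induction hypothesis gives a closed set $N_Y$, rooted in $\theta$, and a derivation of $Y;\Prom(w_Y,N_Y)\nd\eta$.

Let $N$ be the union of the sets $N_Y$. Since $N\subseteq\cl(\theta)$, the homes of its members lie in $U$. By part 3 of Lemma~\ref{remote lemma}, each member of $\Prom(w_Y,N_Y)$ is a reduct of a member of $\Prom(w,N)^G$. So N8 gives $Y;\Prom(w,N)^G\nd\eta$ for each $Y\equiv_GX$, and N6 gives $X;\Prom(w,N)\nd\theta$. Lemma~\ref{union lemma} gives the bounds.
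\end{proof}

\subsection{Elimination of Types}\label{elimination section}

Start with the set of all types, and repeat the following step as long as possible. Remove a type $X$ from the current set $\T$ if, for some $\phi\in\Sigma\setminus X$, the judgment $X;\varnothing\nd\phi$ has a normal derivation over $\T$ of width at most $\ell_k$. Let $\T^*$ be the resulting set. By Lemma~\ref{normal lemma}, a type removed from an exhaustive set satisfies $\widehat X\vdash\bot$. So $\T^*$ is exhaustive.

\begin{lemma}\label{truth lemma}
For each $X_0\in\T^*$, all sentences in $\Sigma$ are settled in $ETS(\T^*,X_0)$, and this structure is an epistemic transition system.
\end{lemma}
\begin{proof}
Use induction on the number of symbols in $\phi\in\Sigma$. The cases $p$, $\top$, and $\neg\psi$ follow from Definitions~\ref{type} and~\ref{tree}. Any other $\phi$ is not basic, so it is regular by the induction hypothesis. If $\phi\in hd(w)$, then $(w,\phi)$ is a chain, and $w\Vdash\phi$ by Lemma~\ref{chain lemma}. Conversely, let $w\Vdash\phi$. The set $N$ in Lemma~\ref{main lemma} is empty, because $\phi$ has no parameters. Thus $hd(w);\varnothing\nd\phi$ has a derivation over $\T^*$ of width at most $\ell_k$. Since $hd(w)$ cannot be removed, $\phi\in hd(w)$.

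In particular, $\nu$ is false in every state. That is, $w\nVdash[\mathbf s]\bot$ for all $w$ and $\mathbf s$, which is nontermination.
\end{proof}

\subsection{Completeness: the Final Step}

Suppose that $\Gamma_0\nvdash\theta_0$. By~(\ref{cases}), there is $X_0\in\T^*$ with
\begin{equation}\label{unprovable}
\widehat X_0,\gamma(c_1,\dots,c_n)\nvdash\theta_0(c_1,\dots,c_n).
\end{equation}
Then $\varepsilon\in X_0$, since otherwise the two assumptions would be contradictory. Let $r$ be the root of $ETS(\T^*,X_0)$. By Lemma~\ref{truth lemma}, every small formula is regular.

Extend the chain $(r,\varepsilon)$ by $n$ steps of kind $(\exists)$. They use distinct witnesses $d_1,\dots,d_n$, and $r\Vdash\gamma(d_1,\dots,d_n)$ by Lemma~\ref{chain lemma}. Suppose that also $r\Vdash\theta_0(d_1,\dots,d_n)$. Lemmas~\ref{main lemma} and~\ref{normal lemma} give
$$
\widehat X_0,\Prom(r,N)\vdash\theta_0(d_1,\dots,d_n),
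$$
where $N\subseteq\{d_1,\dots,d_n\}$ because the latter set is closed under arguments. Each member of $\Prom(r,N)$ has the form $\exists y_{i+1}\dots\exists y_n\gamma(d_1,\dots,d_i,y_{i+1},\dots,y_n)$, so it follows from $\gamma(d_1,\dots,d_n)$ by Instantiation. After renaming parameters, this contradicts~(\ref{unprovable}).

Therefore, with each $c_i$ interpreted as $d_i$, state $r$ satisfies $\Gamma_0$ but not $\theta_0$. This proves Theorem~\ref{completeness theorem}. \hfill$\boxtimes$

\section{Decidability}\label{decidability section}

\begin{theorem}\label{decidability theorem}
For a fixed set $\A$, validity of sentences is decidable in triply exponential time. For each fixed $k\ge|\A|+2$, validity of sentences of span at most $k$ is {\sc ExpTime}-complete.
\end{theorem}
\begin{proof}
Given a sentence $\phi$ of length $L$, take $\Gamma_0=\varnothing$ and $\theta_0=\phi$. Then $\phi$ is valid iff it belongs to every member of $\T^*$. One direction follows from~(\ref{cases}) and soundness, and the other from Lemma~\ref{truth lemma}. It remains to compute $\T^*$.

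A judgment with $|\Gamma|\le\ell_k$ has at most $(\ell_k+1)k^2$ parameters. Fix a pool of twice as many. Rules with several premises introduce no new parameters when read upwards. So, by renaming from the conclusion upwards, any derivation of $X;\varnothing\nd\psi$ of width at most $\ell_k$ can be moved into the pool. The unpacking steps in its side conditions can also be taken within the pool, by replacing all other parameters with a fixed one.

There are at most $(L+|\Sigma|+\ell_k)^{O(k)}$ small formulae over the pool. Hence there are at most
$$
J=2^{|\Sigma|}\cdot(L+|\Sigma|+\ell_k)^{O(k\ell_k)}
$$
relevant judgments. The derivable ones can be found by saturation in time polynomial in $J$, and there are at most $2^{|\Sigma|}$ removals.

We have $|\Sigma|=O(L2^k)$. In general, $k=O(L)$ and $\ell_k\le k^22^{k|\Sigma|}$, so $J$ is triply exponential. For bounded $k$, the inequality $\ell_{i+1}\le k^{\ell_i+2}$ bounds $\ell_k$ by a constant, so $J=2^{O(L)}$.

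For hardness, we use the fact that satisfiability in the basic modal logic $\mathbf K$ with the universal modality ${\sf A}$ is {\sc ExpTime}-hard~\cite{s93}. Take a new propositional variable $q$. Let translation $\tau$ fix propositional variables, commute with $\neg$, and satisfy
\begin{gather*}
\tau(\alpha\wedge\beta)=\neg\neg(\tau\alpha\wedge\tau\beta),\\
\tau(\Box\alpha)=\neg\neg\forall\mathbf x[\mathbf x](q\to\tau\alpha),\qquad
\tau({\sf A}\alpha)=\neg\neg\K_\varnothing(q\to\tau\alpha).
\end{gather*}
Sentence $q\wedge\tau\alpha$ has span at most $|\A|+2$. Restricting a model of it to the states where $q$ holds gives a Kripke model of $\alpha$. Conversely, a Kripke model of $\alpha$ becomes a one-choice model of it once we make $q$ true everywhere and add a new state, where $q$ is false, as a successor of all states including itself.
\end{proof}

\section{A System Without Variables}\label{prefix section}

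For a large family of modalities, the same canonical structure gives a purely propositional axiomatization.

A \emph{prefix} $Q$ is a linear order on $\A$ together with a set $E(Q)$ of \emph{existential} agents. The other agents are \emph{universal}. We identify $Q$ with the corresponding string of quantifiers over the variables $x_a$. In this section $F$ and $G$ range over alliances and one extra symbol $\circ$. We read $\K_\circ\theta$ as $\theta$, take $\sim_\circ$ and $\equiv_\circ$ to be equality, and put $\circ\preceq G$ for all $G$. Define
$$
\E^Q_G\phi=Q\,\K_G[\mathbf x]\phi.
$$
Let $\Psi$ be the set of sentences built from propositional variables and $\top$ by $\neg$, $\wedge$, $\K_G$, and $\E^Q_G$. Since $\forall$ commutes with $\K_G$, these modalities include all rows of Table~\ref{table} except mutual know-how and nested knowledge.

The \emph{prefix system} has the propositional tautologies, the S5 axioms and Monotonicity for the operators $\K_G$, and the rules Modus Ponens, Necessitation (from $\phi$ infer $\K_G\phi$), and Induction, written with implications. Its remaining axioms, modeled on those of~\cite{nt18ai}, are the following. Here $O$ is a fixed prefix with $E(O)=\varnothing$.
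\begin{enumerate}
\item Cooperation: $\E^P_G(\phi\to\psi)\to(\E^Q_G\phi\to\E^R_G\psi)$, if $P,Q,R$ have the same order and $E(R)$ is the disjoint union of $E(P)$ and $E(Q)$,
\item Reordering: $\E^P_G\phi\to\E^Q_G\phi$, if $E(P)=E(Q)$ and, whenever a universal agent precedes an existential agent in $P$, it does so in $Q$,
\item Strategic Monotonicity: $\E^Q_G\phi\to\E^Q_F\phi$, if $F\preceq G$,
\item Strategic Introspection: $\E^Q_G\phi\to\K_G\E^Q_G\phi$,
\item Unavoidability: $\K_G\E^O_\circ\phi\to\E^Q_G\phi$,
\item Empty Coalition: $\K_\varnothing\phi\to\E^O_\circ\phi$,
\item Nontermination: $\neg\E^Q_\circ\bot$.
\end{enumerate}

\begin{theorem}\label{prefix theorem}
A sentence in $\Psi$ is valid iff it is provable in the prefix system.
\end{theorem}
\begin{proof}
Sentence $\E^Q_G\phi$ says that the existential agents can secure $\K_G[\mathbf x]\phi$, each choosing as a function of the preceding universal choices. Reordering only gives these functions more inputs. For Cooperation, evaluate the two families of functions together along the common order. Soundness of the other axioms is immediate.

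For completeness, let $\theta_0\in\Psi$ be unprovable, and define $\Sigma$ with $\Gamma_0=\varnothing$. In this proof $\phi\vdash\psi$ means that the prefix system proves $\phi\to\psi$. The reducts of $\E^Q_G\phi$ are itself, $\E^Q_\circ\phi$, $Q\K_G\top$, and $Q\top$. In derivations we read the last two as $\top$, so that members of $\Sigma$ become sentences of $\Psi$.

Lemma~\ref{extraction lemma}, restricted to sentences, holds for members of $\Sigma$: the case of $\E^Q_G\phi$ follows from Strategic Monotonicity and Strategic Introspection. So the set $\T$ of all $X\subseteq\Sigma$ with consistent $\widehat X$ is an exhaustive set of types, and Lemma~\ref{neighbor lemma} with $\Gamma=\varnothing$ holds by the same proof. Choose $X_0\in\T$ with $\theta_0\notin X_0$. It suffices to prove Lemma~\ref{truth lemma} for $ETS(\T,X_0)$.

Only one step of that induction changes: we must show that a non-basic sentence of $\Sigma$ true at $w$ belongs to $X=hd(w)$. This is clear for conjunctions and for the variants of $\top$. For $\K_G\phi$ it follows from Lemmas~\ref{remote lemma} and~\ref{neighbor lemma}. Suppose, then, that $w\Vdash\E^Q_G\phi$, where $\phi$ is settled.

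\medskip\noindent{\em Choosing a profile.} Choose $s_a$ in the order of $Q$ so that $w\Vdash\K_G[\mathbf s]\phi$. Give each universal agent a blank choice outside the closure of the earlier choices under arguments. For each $Y\equiv_GX$, take $w_Y$ from Lemma~\ref{remote lemma}, with $U$ the set of homes of the witnesses in $\mathbf s$. If $G=\circ$, take $w_X=w$.

Consider a chain ending with some $(w_Y,[\mathbf s]\psi)$. It begins with $(\wedge)$-steps and $(\K)$-steps on sentences. These keep the sentence in the type of its state, by consistency and Lemma~\ref{transport lemma}. It then reaches its first pair that starts with a quantifier. This pair, its \emph{source}, is some $(u,\E^P_F\psi)$ with $u\sim_Fw_Y$. Next the chain substitutes $\mathbf s$ for $\mathbf x$ in the order of $P$. If $E(P)=\varnothing$, then $\E^P_F\psi\in Y$ by Lemma~\ref{transport lemma}, and so $\widehat Y\vdash\E^O_\circ\psi$.

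Let $(u_i,\E^{P_i}_{F_i}\psi_i)$ enumerate the distinct sources with $E(P_i)\neq\varnothing$, over all $Y$. If $a\in E(P_i)$, then $s_a$ is a witness with home $u_i$, and it determines the source. So the sets $E(P_i)$ are pairwise disjoint subsets of $E(Q)$, and there are finitely many of them, say $j$. By parts 1 and 2 of Lemma~\ref{remote lemma}, $u_i\sim_{F_i}w_Y$ implies $G\preceq F_i$ and $u_i\sim_{F_i}w$. This is trivial if $G=\circ$. By Lemma~\ref{transport lemma} and Strategic Monotonicity,
\begin{equation}\label{sources}
\widehat X\vdash\E^{P_i}_G\psi_i\qquad(1\le i\le j).
\end{equation}

Let $\alpha$ be $\psi_1\to(\dots\to(\psi_j\to\phi))$. Suppose that $Z\equiv_\varnothing Y$ contains all $\psi_i$ and all $\psi\in\Sigma$ with $\widehat Y\vdash\E^O_\circ\psi$. A child of $w_Y$ carrying $Z$ is then an $\mathbf s$-successor of $w_Y$, so $\phi\in Z$. Lemma~\ref{neighbor lemma}, Empty Coalition, and Cooperation now give $\widehat Y\vdash\E^O_\circ\alpha$. By Lemma~\ref{neighbor lemma} (not needed if $G=\circ$) and Unavoidability,
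\begin{equation}\label{unavoidable}
\widehat X\vdash\E^R_G\alpha\quad\mbox{for every prefix }R.
\end{equation}

\noindent{\em Finding a common order.} Build a list of choices by going through the agents in the order of $Q$. At agent $a$, append the unlisted members of the closure of $\{s_a\}$ under arguments, in order of rank. Let $<$ order the agents by the position of $s_a$ in this list, with ties broken arbitrarily.

If $b$ precedes $a\in E(P_i)$ in $P_i$, then $s_b$ is an argument of $s_a$, so $b<a$. Reordering therefore lets us change the order of each $P_i$ in~(\ref{sources}) to $<$. Take $R$ in~(\ref{unavoidable}) with order $<$ and $E(R)=E(Q)\setminus\bigcup_iE(P_i)$. Cooperation gives $\widehat X\vdash\E^{Q'}_G\phi$, where $Q'$ has order $<$ and $E(Q')=E(Q)$.

Finally, if $a$ precedes a universal agent $b$ in $Q$, then $a<b$ by the choice of $s_b$. So Reordering gives $\widehat X\vdash\E^Q_G\phi$, and $\E^Q_G\phi\in X$.
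\end{proof}

\section{Adding Disjunction}\label{disjunction section}

Definition~\ref{language} allows conjunction of arbitrary expressions but disjunction only of sentences. This restriction cannot be dropped.

\begin{theorem}\label{disjunction theorem}
Let $|\A|\ge2$. If the language is extended by $\theta\vee\eta$ for arbitrary expressions, with its classical meaning, then the valid sentences are not recursively enumerable.
\end{theorem}
\begin{proof}
By Trakhtenbrot's theorem, the first-order sentences with one binary relation $R$ that have no finite model are not recursively enumerable~\cite{bgg97}. Given a first-order sentence $\sigma$ in $R$, we construct a sentence that is satisfiable iff $\sigma$ has a finite model.

Let $\sigma'$ be the equality-free sentence saying that $\le$ is a total preorder, that its equivalence $\approx$ is a congruence for $R$, and that $\sigma$ holds with $\approx$ in place of equality. Let $Min(x)$ and $Max(x)$ say that $x$ is least and greatest, and let $Near(x,y)$ say that nothing lies strictly between $x$ and $y$ in either order. Let $P$ be a unary predicate.

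Fix distinct agents $a$ and $b$. Write $[x,y]$ for the modality in which $a$ chooses $x$ and all other agents choose $y$. For a first-order formula $\alpha$, obtain $\alpha^\dagger$ by passing to negation normal form and replacing literals as follows:
$$
\begin{array}{ll}
R(x,y)\mapsto\K_\varnothing[x,y]p,&\neg R(x,y)\mapsto\K_\varnothing[x,y]\neg p,\\
x\le y\mapsto\K_\varnothing[x,y]q,&x\not\le y\mapsto\K_\varnothing[x,y]\neg q,\\
P(x)\mapsto[x,x]r,&\neg P(x)\mapsto[x,x]\neg r.
\end{array}
$$
Take the conjunction of
\begin{enumerate}
\item $\big(\sigma'\wedge\forall x\forall y((R(x,y)\vee\neg R(x,y))\wedge(x\le y\vee x\not\le y))\big)^\dagger$,
\item $\K_\varnothing\exists x\,P(x)^\dagger$,
\item $\K_\varnothing\forall x\big((\neg P(x))^\dagger\vee\K_e\forall y(\neg P(y)\vee Near(x,y))^\dagger\big)$, for $e=a$ and $e=b$,
\item $\exists x(P(x)\wedge Min(x))^\dagger\wedge\neg\K_{\{a,b\}^*}\neg\exists x(P(x)\wedge Max(x))^\dagger$.
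\end{enumerate}

Suppose that it holds at a state $w_0$. By nontermination, the translations of an atom and of its negation never hold together. By item 1, we obtain relations $R$ and $\le$ on $V$, independent of the state, that satisfy $\sigma'$, and translated formulae in $R$ and $\le$ have their first-order meaning. By items 2 and 4, there are states $w_0,\dots,w_n$ with $n\ge1$, consecutive ones related by $\sim_a$ or $\sim_b$, and choices $v_i$ with $w_i\Vdash P(v_i)^\dagger$, such that $v_0$ is least and $v_n$ is greatest. By item 3, $Near(v_i,v_{i+1})$ holds for all $i<n$. Hence every choice is $\approx$-equivalent to some $v_i$, and $V/{\approx}$ is a finite model of $\sigma$.

Conversely, let $\sigma$ have a model on $V=\{0,\dots,n\}$. Take states $(i,Z)$, where $i\in V$ and $Z\subseteq\{p,q,r\}$ is the set of true propositional variables. Agent $a$ observes only $\lfloor i/2\rfloor$, and every other agent observes only $\lceil i/2\rceil$. If $a$ chooses $v$ and $b$ chooses $v'$ in state $(i,Z)$, the system moves to $(0,Z')$, where $p\in Z'$ iff $R(v,v')$, $q\in Z'$ iff $v\le v'$, and $r\in Z'$ iff $v=i$. All four items hold at $(0,\varnothing)$.
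\end{proof}

\section{Conclusion}\label{conclusion section}

One complete and decidable system covers every one-step notion of know-how that is built from quantifiers over choices, conjunction, and distributed or common knowledge. Three questions remain open. For unbounded span, there is a gap between {\sc ExpTime}-hardness and our triply exponential upper bound. Our countermodels have infinitely many states and choices, and we do not know whether finite ones suffice. Finally, Theorem~\ref{disjunction theorem} does not cover disjunctions in which one side is a sentence, which would express conditional know-how.

\end{document}
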